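# Probust functions without the Aubin property: Lipschitz continuity, jumps and generalized gradients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
A probust function is the probability that a random inequality holds for all indices in a decision-dependent set. The known subdifferential formulae require the Aubin property of this set. We remove that requirement for bounded index sets given by finitely many strictly solvable inequalities. The data are of class $C^2$ and convex in an elliptically distributed random vector, the mean is strictly feasible, and a growth condition holds. For a positive density, joint continuity in the decision and in small $C^2$ perturbations of the index constraints implies local Lipschitz continuity. This behaviour occurs for all admissible random inequalities exactly when a Morse index condition holds, which is strictly weaker than the Mangasarian–Fromovitz condition. For almost every small quadratic perturbation of $C^\infty$ index constraints, the condition fails precisely on the closure of the set where a component of the index set is born. For such data we obtain subdifferential estimates at every point, optimality conditions, and an exact formula for the distributional gradient.

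**KEYWORDS** Probust constraints; generalized semi-infinite programming; Mordukhovich subdifferential; exact penalization; genericity

**AMS CLASSIFICATION** 90C15; 90C31; 90C34

## 1. Introduction

Optimization models often contain both a random parameter $\xi$ and a parameter $y$ of which only a range is known. When this range depends on the decision $x$, one is led to the probust function

$$\varphi(x)=\mathbb P\big(g(x,y,\xi)\le0\ \ \forall y\in T(x)\big),\qquad T(x)=\{y\mid h_j(x,y)\le 0\ (j=1,\dots,q)\}.\tag{1}$$

Using the spherical-radial approach of [2], van Ackooij, Henrion and Pérez-Aros [1] proved that $\varphi$ is locally Lipschitzian and estimated its Mordukhovich subdifferential by an integral over the sphere. Their central hypothesis is the Aubin property of $T$, guaranteed by the Mangasarian–Fromovitz constraint qualification (MFCQ). In [1, Section 4.3] they regard it as indispensable for Lipschitz continuity, and they leave aside the form of the subdifferential in its absence. Related and later work keeps the index set fixed or starts from Lipschitzian data [3–6].

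The hypothesis is a serious restriction. MFCQ fails whenever two components of $T(x)$ merge, a hole opens or a new component appears, and small perturbations do not remove these events [7]. The function $\varphi$ may then jump, and the set $\{\varphi\ge p\}$ need not be closed.

Our aim is to describe $\varphi$ without the Aubin property. Under the standing assumptions (A1)–(A4) below, we prove the following.

- **Continuity implies Lipschitz continuity**, provided that the density is positive and that continuity holds jointly in $x$ and in small $C^2$ perturbations of $h$ (Theorem 3.3). For generic polynomial data and a positive density, continuity in $x$ alone on an open set suffices (Theorem 5.4).
- **There is an exact pointbased criterion.** This stable Lipschitz behaviour holds for all admissible $(g,\xi)$ if and only if the Hessians associated with singular multipliers have enough negative eigenvalues. The estimate of [1] then remains valid (Theorem 3.6).
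- **Generically, births are the only obstruction.** For almost every small quadratic perturbation of a $C^\infty$ mapping $h$, the criterion fails exactly on the closure of the set of decisions at which a component is born. The distributional gradient of $\varphi$ is the spherical integral of [1] plus an explicit surface term. Subdifferential estimates and optimality conditions hold at all points, including the jumps (Theorem 5.3).

For a standard Gaussian $\xi$ and $g=z_1-c-f(x,y)$ with $c$ large, one has $\varphi=\Phi(c+\min_{T(x)}f)$, where $\Phi$ is the normal distribution function. The results therefore cover optimal value functions of $C^2$ programs as well.

Several ingredients have predecessors. Lipschitz continuity of optimal values under MFCQ is classical [8], as is its relation to exact penalties [9]. Rockafellar [10] weakened MFCQ by a second-order test on singular multipliers, using subspaces whose codimension may equal the number of active constraints. Our test uses subspaces with one more dimension, which is what makes it necessary as well as sufficient. Index conditions of this kind occur in second-order open mapping theorems [11, Chapter 20] and in the theory of abnormal extrema [12]. Section 4 adapts Gollan's directional regularity [13], the description of closures by strict inequalities in generalized semi-infinite programming [14,15], and the use of a pointed cone in subdifferentiating integrals [4,16].

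Section 2 fixes the setting. Section 3 deals with Lipschitz continuity, and Section 4 with the discontinuous case. Section 5 contains the generic results and a discussion of the hypotheses.

## 2. Basic assumptions and concepts

Let $U\subseteq\mathbb R^n$ be open and bounded, and let $Y\subseteq\mathbb R^d$ be compact. Put $H:=\max_jh_j$, $H_+:=\max\{H,0\}$ and

$$T(x):=\{y\in Y\mid H(x,y)\le0\},\qquad T_\circ(x):=\{y\in Y\mid H(x,y)<0\}.$$

After an affine change of the variable $z$, an elliptical random vector takes the form $\xi=\mathcal R\zeta$. Here $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$ and is independent of $\mathcal R\ge0$. We assume throughout:

**(A1)** $h:\mathbb R^n\times\mathbb R^d\to\mathbb R^q$ is of class $C^2$. For all $x\in\operatorname{cl}U$, one has $T_\circ(x)\ne\emptyset$ and $T(x)\subseteq\operatorname{int}Y$.

**(A2)** $m\ge2$, and $\mathcal R$ has a continuous density $f_{\mathcal R}$.

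**(A3)** $g$ is of class $C^2$ and convex in $z$, and $g(x,y,0)\le-\delta<0$ on $\operatorname{cl}U\times Y$.

**(A4)** On $\operatorname{cl}U\times Y\times\mathbb R^m$, the quantities $|g|$, $\|\nabla_{(x,y)}g\|$ and $\|\nabla^2_{yy}g\|$ are bounded by $\psi(\|z\|)$, where $\psi\ge1$ is non-decreasing and $rf_{\mathcal R}(r)\psi(2r)\to0$ as $r\to\infty$.

A pair $(g,\xi)$ satisfying (A2)–(A4) is called *admissible*. For Gaussian $\xi$, (A4) allows any exponential growth. Assumption (A1) persists under small perturbations of $h$.

We write $\partial$, $\partial^\infty$ and $\partial^C$ for the Mordukhovich, singular and Clarke subdifferentials. The integral of a multifunction is the set of integrals of its integrable selections. For $\lambda\ge0$ we put $|\lambda|:=\sum_j\lambda_j$.

Let $Z(x)$ be the set of all $z$ with $g(x,\cdot,z)\le0$ on $T(x)$, and define $Z_\circ(x)$ likewise with $T_\circ(x)$. Thus $\varphi(x)=\mathbb P(\xi\in Z(x))$, and we put $\varphi_\circ(x):=\mathbb P(\xi\in Z_\circ(x))$. The sets $Z(x)\subseteq Z_\circ(x)$ are closed convex neighbourhoods of zero. Hence, if $\xi$ has a positive density,

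$$\varphi(x)=\varphi_\circ(x)\iff Z(x)=Z_\circ(x).\tag{2}$$

Let $F_{\mathcal R}$ be the distribution function of $\mathcal R$, with $F_{\mathcal R}(\infty)=1$. For $v\in\mathbb S^{m-1}$ define

$$\rho(x,y,v):=\sup\{r\ge0\mid g(x,y,rv)\le0\},\qquad e:=F_{\mathcal R}\circ\rho,$$

$$V(x,v):=\min_{y\in T(x)}e(x,y,v),\qquad V_\circ(x,v):=\inf_{y\in T_\circ(x)}e(x,y,v).$$

Then $\varphi=\int V\,d\mu_\zeta$ and $\varphi_\circ=\int V_\circ\,d\mu_\zeta$.

**Lemma 2.1:** *The function $e$ is continuous. On $U\times\operatorname{int}Y\times\mathbb S^{m-1}$, its gradient $\nabla_{(x,y)}e$ exists and is continuous and bounded.*

**Proof:** By [1, Lemma 3.4], $\rho$ is continuous with values in $(0,\infty]$. Where it is finite, it is of class $C^1$ with $\|\nabla_{(x,y)}\rho\|\le\rho\,\|\nabla_{(x,y)}g(x,y,\rho v)\|/\delta$. So $\|\nabla_{(x,y)}e\|\le\rho f_{\mathcal R}(\rho)\psi(\rho)/\delta$ there. This bound is uniformly bounded and tends to zero as $\rho\to\infty$. On the closed set $\{\rho=\infty\}$ we have $e=1$, and the mean value theorem shows that the gradient exists and vanishes there. ■

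A *KKT pair* at $(x,v)$ is a pair $(y,\lambda)\in T(x)\times\mathbb R^q_+$ with $\lambda^Th(x,y)=0$ and

$$\nabla_ye(x,y,v)+\nabla_yh(x,y)^T\lambda=0.\tag{3}$$

Let $\Gamma(x,v)$ be the set of vectors

$$\gamma=\nabla_xe(x,y,v)+\nabla_xh(x,y)^T\lambda\tag{4}$$

arising from KKT pairs with $e(x,y,v)=V(x,v)$. Define $\Gamma_\circ(x,v)$ likewise with $e(x,y,v)=V_\circ(x,v)$, and put

$$D(x):=\int\Gamma(x,v)\,d\mu_\zeta(v),\qquad D_\circ(x):=\int\Gamma_\circ(x,v)\,d\mu_\zeta(v).$$

Under MFCQ, $D(x)$ is the right-hand side of [1, (48)].

Our main tool is the penalization

$$V_K(x,v):=\min_{y\in Y}\{e(x,y,v)+KH_+(x,y)\},\qquad\varphi_K:=\int V_K\,d\mu_\zeta.\tag{5}$$

Since $e\ge0$ and $V_K\le1$, every minimizer satisfies $H_+\le1/K$. We always take $K$ so large that this confines the minimizers to a compact subset of $\operatorname{int}Y$. Let $\Gamma_K(x,v)$ consist of the vectors (4) for which $y$ is a minimizer in (5) and $\lambda\ge0$ satisfies (3) together with

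$$\lambda_j=0\text{ unless }h_j(x,y)=H_+(x,y),\qquad|\lambda|\le K,\qquad|\lambda|=K\text{ if }H(x,y)>0.\tag{6}$$

**Lemma 2.2:**

(1) *As $K\to\infty$, one has $V_K\uparrow V$ and $\varphi_K\uparrow\varphi$. The functions $V,\varphi$ are lower semicontinuous, and $V_\circ,\varphi_\circ$ are upper semicontinuous.*

(2) *The function $\varphi_K$ is locally Lipschitzian on $U$, and $\partial^C\varphi_K(x)\subseteq\int\Gamma_K(x,v)\,d\mu_\zeta(v)$.*

**Proof:** The convergence follows from compactness of $Y$ and monotone convergence. Since $V_K$ is continuous, it yields lower semicontinuity. Upper semicontinuity follows from the persistence of strict inequalities and Fatou's lemma.

The functions $V_K(\cdot,v)$ are locally Lipschitzian, uniformly in $v$. Suppose that $\gamma=\nabla_xV_K(x,v)$ exists, and let $y$ be a minimizer. Then $(\gamma,0)$ is a Fréchet subgradient at $(x,y)$ of $e+K\max\{0,h_1,\dots,h_q\}$. This gives (3), (4) and (6).

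As $\Gamma_K$ is bounded with closed graph, $\partial_x^CV_K\subseteq\operatorname{co}\Gamma_K$. Now apply [17, Theorem 2.7.2]. The convex hull can be dropped by Aumann's theorem, because $\mu_\zeta$ has no atoms. ■

## 3. Continuity properties

### 3.1. From continuity to Lipschitz continuity

For $w\in C^2(\mathbb R^d,\mathbb R^q)$, let $\|w\|$ be the largest value on $Y$ of $|w_j|$, $\|\nabla w_j\|$ and $\|\nabla^2w_j\|$. A superscript $w$ marks objects associated with the constraints $h(x,y)+w(y)\le0$.

**Definition 3.1:** The function $\varphi$ is *stably continuous* at $\bar x\in U$ if $(x,w)\mapsto\varphi^w(x)$ is continuous on a neighbourhood of $(\bar x,0)$. It is *stably Lipschitzian* at $\bar x$ if, on such a neighbourhood,

$$|\varphi^w(x)-\varphi^{w'}(x')|\le C\Big(\|x-x'\|+\max_{y\in Y}\|w(y)-w'(y)\|\Big).$$

The key step is to perturb the index constraints by a small multiple of $g$ itself. If the penalty in (5) is not exact, one of these perturbations separates $Z$ from $Z_\circ$.

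**Proposition 3.2:** *Let $x\in U$ and $\varepsilon>0$. Suppose that $Z^w(x)=Z^w_\circ(x)$ for all $w$ of the form*

$$w_1=\dots=w_q=-t-\alpha g(x,\cdot,z),\qquad z\in\mathbb R^m,\quad0\le t\le\varepsilon,\quad0<\alpha\psi(\|z\|)\le\varepsilon.\tag{7}$$

*Put $\beta:=\sup_r rf_{\mathcal R}(r)\psi(2r)$, and let $K>\varepsilon^{-1}\max\{1,\beta/\delta\}$. Then, for every $v$, all minimizers in (5) belong to $T(x)$. In particular, $V_K(x,\cdot)=V(x,\cdot)$.*

**Proof:** We suppress $x$. Assume that some minimizer $y^*$ has $t^*:=H(y^*)>0$. From $e(y^*,v)+Kt^*\le1$ we get $t^*\le\varepsilon$ and $\rho^*:=\rho(y^*,v)<\infty$. Put $\alpha:=\varepsilon/\psi(2\rho^*)$. Choose $r\in(\rho^*,2\rho^*)$ so close to $\rho^*$ that

$$s:=\alpha\delta(r-\rho^*)/\rho^*\le t^*,$$

and let $t:=t^*-s$. Convexity and (A3) give $\alpha g(y^*,rv)\ge s$.

The continuous function

$$M(r'):=\max_{y\in Y}\{\alpha g(y,r'v)-(H(y)-t)_+\}$$

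therefore satisfies $M(0)<0\le M(r)$. Choose $r'\in(0,r]$ with $M(r')=0$, and let $y'$ be a maximizer. Put $z:=r'v$ and define $w$ by (7).

If $y\in T^w_\circ$, then

$$H(y)-t<\alpha g(y,z)\le(H(y)-t)_+.$$

This forces $H(y)<t$, and hence $g(y,z)\le0$. Thus $z\in Z^w_\circ=Z^w$.

On the other hand, $\alpha g(y',z)=(H(y')-t)_+$, which shows that $y'\in T^w$. Therefore $g(y',z)\le0$. The same identity now gives $g(y',z)=0$ and $H(y')\le t$. In particular, $\rho(y',v)=r'\le r$.

Comparing $y^*$ with $y'$ in (5), we obtain $F_{\mathcal R}(\rho^*)+Kt^*\le F_{\mathcal R}(r)+Kt$. Hence

$$K\le\frac{F_{\mathcal R}(r)-F_{\mathcal R}(\rho^*)}{s}\ \longrightarrow\ \frac{\rho^*f_{\mathcal R}(\rho^*)\psi(2\rho^*)}{\varepsilon\delta}\le\frac{\beta}{\varepsilon\delta}\qquad(r\downarrow\rho^*).$$

This contradicts the choice of $K$. ■

**Theorem 3.3:** *For $\bar x\in U$, consider the statements:*

(a) *$Z^w(x)=Z^w_\circ(x)$ for all $(x,w)$ near $(\bar x,0)$;*

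(b) *$\varphi$ is stably Lipschitzian at $\bar x$;*

(c) *$\varphi$ is stably continuous at $\bar x$.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). If $\xi$ has a positive density, all three are equivalent. Under (a),*

$$\partial\varphi(\bar x)\subseteq\partial^C\varphi(\bar x)\subseteq D(\bar x),\tag{8}$$

*and the multipliers in $D(\bar x)$ may be restricted to a bounded set.*

**Proof:** The perturbations (7) have norm at most $2\varepsilon$. Under (a), Proposition 3.2 therefore applies to $h+w$ at $x$, with a common $\varepsilon$, for all $(x,w)$ near $(\bar x,0)$. Hence $\varphi^w(x)=\varphi^w_K(x)$ there, with a common $K$. Now (b) is evident from (5). Moreover, $\Gamma_K(\bar x,v)\subseteq\Gamma(\bar x,v)$, so Lemma 2.2 gives (8) with $|\lambda|\le K$.

Clearly (b) implies (c). For the last implication, let $\mathbf 1=(1,\dots,1)$. As $\tau\downarrow0$, the sets $T^{w+\tau\mathbf 1}(x)$ increase to $T^w_\circ(x)$, so that $\varphi^{w+\tau\mathbf 1}(x)\to\varphi^w_\circ(x)$. Thus (c) yields $\varphi^w(x)=\varphi^w_\circ(x)$ near $(\bar x,0)$. For a positive density, (2) gives (a). ■

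### 3.2. A pointbased criterion

For $y\in T(x)$, let $I=I(x,y):=\{j\mid h_j(x,y)=0\}$. The set of *singular multipliers* is

$$\Lambda_0(x,y):=\{\lambda\ge0\mid|\lambda|=1,\ \operatorname{supp}\lambda\subseteq I,\ \nabla_yh(x,y)^T\lambda=0\}.$$

MFCQ says that this set is empty. Put $N:=\ker\nabla_yh_I(x,y)$ and $Q_\lambda:=\sum_j\lambda_j\nabla^2_{yy}h_j(x,y)$.

**Definition 3.4 (Index condition):** The *index condition* holds at $(x,y)$ if, for every $\lambda\in\Lambda_0(x,y)$, the restriction of the form $Q_\lambda$ to $N$ has at least

$$|I|-\operatorname{rank}\nabla_yh_I(x,y)$$

negative eigenvalues. It holds at $x$ if it holds at $(x,y)$ for all $y\in T(x)$.

For a single constraint, this asks for one negative eigenvalue at each critical point on the zero level.

An *obstruction* at $(x,y)$ is a triple $(J,\lambda,W)$ with the following properties:

- $J\subseteq I$, $|J|\le d+1$, and $\lambda\in\Lambda_0(x,y)$ is supported in $J$;
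- $W$ is a subspace of $\ker\nabla_yh_J(x,y)$ of dimension $d+1-|J|$;
- $Q_\lambda$ is positive semidefinite on $W$.

By compactness of simplices and Grassmannians, the existence of an obstruction is preserved under limits of $(x,y,w)$.

**Lemma 3.5:** *Let $y\in T(x)$. The index condition fails at $(x,y)$ if and only if there is an obstruction. It fails whenever $y\notin\operatorname{cl}T_\circ(x)$.*

**Proof:** By counting eigenvalues, failure is equivalent to the following statement:

$$Q_\lambda\succeq0\text{ on a subspace of }N\text{ of dimension at least }d+1-|I|,\text{ for some }\lambda\in\Lambda_0(x,y).\tag{9}$$

If $|I|\le d+1$, then (9) gives an obstruction with $J=I$. Otherwise, Carathéodory's theorem gives one with $|J|=d+1$ and $W=\{0\}$. Conversely, an obstruction yields (9) with the subspace $W\cap N$.

If $y\notin\operatorname{cl}T_\circ(x)$, then $I\ne\emptyset$ and $y$ is a local minimizer of $\max_{j\in I}h_j(x,\cdot)$. Hence the functions

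$$y'\mapsto k^{-1}\log\sum_{j\in I}\exp(kh_j(x,y'))+\|y'-y\|^4$$

have local minimizers $y_k\to y$. Let $\lambda^k$ be the probability vector proportional to $(\exp(kh_j(x,y_k)))_{j\in I}$. By the first-order condition, a subsequence of $\lambda^k$ converges to some $\lambda\in\Lambda_0(x,y)$.

At $y_k$, the Hessian form of the first term in a direction $u$ equals $\sum_j\lambda_j^k\nabla^2_{yy}h_j(u,u)$ plus $k$ times the variance, under $\lambda^k$, of the numbers $\langle\nabla_yh_j,u\rangle$. The variance vanishes on the subspace where these numbers coincide, and this subspace has dimension at least $d+1-|I|$.

On a limit of these subspaces, $Q_\lambda\succeq0$ by the second-order condition. The numbers $\langle\nabla_yh_j(x,y),u\rangle$ coincide there and have $\lambda$-mean zero, so they vanish. This proves (9). ■

Necessity of the index condition can be detected by a single test function. Let $\varphi_{\rm test}$ be the function (1) for a standard Gaussian vector in $\mathbb R^{d+1}$ and

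$$g(x,y,z)=\langle a(y),z\rangle-1,\qquad a(y):=(1,y)/\sqrt{1+\|y\|^2}.$$

This pair is admissible. If $y\in T(x)\setminus\operatorname{cl}T_\circ(x)$, then $ra(y)\in Z_\circ(x)\setminus Z(x)$ for $r>1$ close to one. Hence, for the test function,

$$Z(x)=Z_\circ(x)\iff T(x)=\operatorname{cl}T_\circ(x).\tag{10}$$

**Theorem 3.6:** *For $\bar x\in U$, the following are equivalent:*

(a) *the index condition holds at $\bar x$;*

(b) *$\varphi$ is stably Lipschitzian at $\bar x$ for every admissible pair $(g,\xi)$;*

(c) *$\varphi_{\rm test}$ is stably continuous at $\bar x$.*

*In this case, (8) holds for every admissible pair, and $T$ is inner semicontinuous near $\bar x$.*

**Proof:** Assume (a). Since obstructions pass to the limit, the index condition holds for $h+w$ at $x$ whenever $(x,w)$ is near $(\bar x,0)$. Lemma 3.5 gives $T^w(x)=\operatorname{cl}T^w_\circ(x)$. This implies inner semicontinuity and statement (a) of Theorem 3.3. Hence (b) and (8) hold.

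Clearly (b) implies (c).

Suppose that (a) fails, and let $(J,\lambda,W)$ be an obstruction at $(\bar x,\bar y)$. The gradients $\nabla_yh_j$, $j\in J$, lie in $W^\perp$, which has dimension $|J|-1$. We make three arbitrarily small changes to $h$:

1. Move these gradients within $W^\perp$ so that they are affinely independent and zero has positive barycentric coordinates $\lambda'$ close to $\lambda$. This amounts to adding linear functions of $y-\bar y$.
2. Add $\eta\|y-\bar y\|^2$ to the $h_j$ with $j\in J$, so that $Q_{\lambda'}$ is positive definite on $W$. Here $\eta$ is small if $\lambda'$ is close to $\lambda$.
3. Subtract small positive constants from the other $h_j$.

For the resulting system $h+w$, the point $\bar y$ satisfies the second-order sufficient condition for minimizing $H^w(\bar x,\cdot)$, with critical cone $W$ and value zero. Thus $\bar y\in T^w(\bar x)\setminus\operatorname{cl}T^w_\circ(\bar x)$. By (10) and Theorem 3.3, (c) fails. ■

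## 4. Subdifferential of a discontinuous probability function

### 4.1. Preparatory results

Define the compact set

$$S_0(x):=\{\nabla_xh(x,y)^T\lambda\mid y\in T(x),\ \lambda\in\Lambda_0(x,y)\}.$$

Let $S(x)$ be the convex cone that it generates, with $S(x)=\{0\}$ if $S_0(x)$ is empty.

**Definition 4.1:** The system is *pointed* at $\bar x$ if $0\notin\operatorname{co}S_0(\bar x)$.

Equivalently, there is a unit vector $u$ with

$$\langle s,u\rangle>0\qquad\forall s\in S_0(\bar x).\tag{11}$$

The cone $S(\bar x)$ is then closed. Unlike MFCQ, pointedness holds at all decisions for generic data (Lemma 5.2).

**Lemma 4.2:** *Assume (11). There is a constant $C$ such that, for $(x,u')$ near $(\bar x,u)$ and small $t>0$,*

$$T(x+tu')\subseteq T_\circ(x)+Ct\,\mathbb B,\qquad\varphi(x+tu')\ge\varphi_\circ(x)-Ct.\tag{12}$$

*Consequently, as $t\downarrow0$ and uniformly in $u'$,*

$$\varphi(x+tu')\to\varphi_\circ(x),\qquad\varphi(x-tu')\to\varphi(x).\tag{13}$$

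*Near $\bar x$, the function $\varphi_\circ$ is the upper semicontinuous envelope of $\varphi$, and $\varphi$ is continuous exactly where $\varphi=\varphi_\circ$.*

**Proof:** Let $\bar y\in T(\bar x)$. By (11) and Motzkin's theorem, there is a vector $b$ with $\nabla_yh_I\,b<\nabla_xh_I\,u$ at $(\bar x,\bar y)$. For $(x,y,u',t)$ near $(\bar x,\bar y,u,0)$ with $t>0$, the mean value theorem shows that $h(x+tu',y)\le0$ implies $h(x,y+tb)<0$.

A finite covering of $T(\bar x)$ and the upper semicontinuity of $T$ give the inclusion in (12). The inequality then follows from Lemma 2.1.

The first limit in (13) follows from (12), the bound $\varphi\le\varphi_\circ$ and the upper semicontinuity of $\varphi_\circ$. For the second, apply (12) at $x-tu'$ and use the lower semicontinuity of $\varphi$. The last assertion is now immediate. ■

We use two facts about sequences $(\gamma_k)$ of $\mathbb R^n$-valued integrable functions on a probability space.

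- **Decomposition lemma** [18]. If $(\gamma_k)$ is bounded in $L^1$, then along a subsequence there are $R_k\to\infty$ such that the functions $\gamma_k1_{\{\|\gamma_k\|\le R_k\}}$ are uniformly integrable.
- **Fatou's lemma in several dimensions** [19]. If $(\gamma_k)$ is uniformly integrable and $\int\gamma_k\to a$, then $a=\int\gamma$ for an integrable $\gamma$ such that $\gamma(v)$ is a cluster point of $(\gamma_k(v))$ for almost every $v$.

### 4.2. Subdifferential estimates

**Theorem 4.3:** *If the system is pointed at $\bar x\in U$, then*

$$\partial\varphi(\bar x)\subseteq D(\bar x)+S(\bar x),\qquad\partial^\infty\varphi(\bar x)\subseteq S(\bar x),$$

$$-\partial(-\varphi_\circ)(\bar x)\subseteq D_\circ(\bar x)+S(\bar x),\qquad-\partial^\infty(-\varphi_\circ)(\bar x)\subseteq S(\bar x).$$

**Proof:** Write $S=S(\bar x)$. Let $(\hat\varphi,\hat V,\hat\Gamma)$ stand for $(\varphi,V,\Gamma)$ in the first line and for $(\varphi_\circ,V_\circ,\Gamma_\circ)$ in the second.

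*Step 1: approximation.* By Lemmas 2.2 and 4.2 and [20, Proposition 7.4], the monotone sequences $\varphi_K$ and $-\varphi_K$ epi-converge near $\bar x$ to $\varphi$ and $-\varphi_\circ$. Subgradients of an epi-limit are limits of subgradients of the approximating functions, with convergence of the values [20, Corollary 8.47]. By Lemma 2.2, each vector $x^*$ in one of the four left-hand sides therefore has the form

$$x^*=\lim_k\tau_k\int\gamma_k\,d\mu_\zeta,\qquad\gamma_k(v)\in\Gamma_{K_k}(x_k,v),$$

where $K_k\to\infty$, $x_k\to\bar x$ and $\varphi_{K_k}(x_k)\to\hat\varphi(\bar x)$. Here $\tau_k=1$ for subgradients, and $\tau_k\downarrow0$ for singular subgradients.

*Step 2: large multipliers.* Consider any sequence of vectors $\gamma$ from the sets $\Gamma_{K_k}(x_k,v)$ whose multipliers satisfy $|\lambda|\to\infty$. Then $k\to\infty$ by (6). Divide (3) and (4) by $|\lambda|$, and recall that $H_+\le1/K_k$. It follows that all cluster points of $\gamma/|\lambda|$ lie in $S_0(\bar x)$, which does not contain zero.

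This has two consequences. First, bounded sequences of vectors $\gamma$ have bounded multipliers. Second, for each $\eta>0$ there is a constant $C_\eta$ with

$$\operatorname{dist}(\gamma_k(v),S)\le\eta\|\gamma_k(v)\|+C_\eta\qquad\text{for all }k,v.\tag{14}$$

By (11), $\langle s,u\rangle\ge c\|s\|$ on $S$ for some $c\in(0,1]$. Taking $\eta=c/4$ in (14) gives $\langle\gamma_k,u\rangle\ge\frac c2\|\gamma_k\|-2C_\eta$. Hence $\tau_k\int\|\gamma_k\|\,d\mu_\zeta$ is bounded.

If $\tau_k\downarrow0$, integrate (14), use the sublinearity of $\operatorname{dist}(\cdot,S)$, and let $k\to\infty$ and then $\eta\to0$. This gives $x^*\in S$ and proves the two singular inclusions.

*Step 3: convergence of values.* From now on, let $\tau_k=1$. Lemma 2.2 gives

$$V(\bar x,v)\le\liminf_kV_{K_k}(x_k,v)\le\limsup_kV_{K_k}(x_k,v)\le V_\circ(\bar x,v).$$

These functions take values in $[0,1]$, and their integrals converge to that of $\hat V(\bar x,\cdot)$, which is one of the two bounds. Hence they converge to $\hat V(\bar x,\cdot)$ in $L^1$, and almost everywhere along a subsequence.

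*Step 4: passage to the limit.* Apply the decomposition lemma, and put $A_k:=\{\|\gamma_k\|>R_k\}$. Along a further subsequence, $\sum_k\mu_\zeta(A_k)<\infty$ and $\int_{A_k}\gamma_k\,d\mu_\zeta$ converges to some $s$. By (14), $s\in S$.

Almost every $v$ belongs to only finitely many $A_k$. Fatou's lemma in several dimensions, applied to the truncated functions, therefore gives $x^*-s=\int\gamma\,d\mu_\zeta$, where $\gamma(v)$ is a cluster point of $(\gamma_k(v))$ for almost every $v$.

Along a subsequence realizing this cluster point, the multipliers are bounded by Step 2. By (6), the associated pairs $(y_k,\lambda_k)$ are eventually KKT pairs with $e(x_k,y_k,v)=V_{K_k}(x_k,v)$. By Step 3, their cluster points are KKT pairs at $(\bar x,v)$ with value $\hat V(\bar x,v)$. Thus $\gamma(v)\in\hat\Gamma(\bar x,v)$. ■

### 4.3. Application

Minimizing a continuous cost over $\{\varphi\ge p\}$ leads to the closure of this set. The next result identifies the closure and gives optimality conditions on it.

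**Corollary 4.4:** *Let the system be pointed at every point of $U$.*

(1) *For all but countably many $p$, the closure of $\{\varphi\ge p\}$ in $U$ equals $\{\varphi_\circ\ge p\}$.*

(2) *Let $p$ be arbitrary, and let $\bar x\in U$ locally minimize a $C^1$ function $f$ on $\{\varphi_\circ\ge p\}$. Then either $\nabla f(\bar x)\in S(\bar x)$, or*

$$\varphi_\circ(\bar x)=p\quad\text{and}\quad\alpha\nabla f(\bar x)\in D_\circ(\bar x)+S(\bar x)\ \text{ for some }\alpha\ge0.$$

**Proof:** By Lemma 4.2, the closure contains $\{\varphi_\circ>p\}$ and is contained in $\{\varphi_\circ\ge p\}$. It equals the latter set unless $p$ is a local maximum value of $\varphi_\circ$. Each such value is the supremum over a ball with rational centre and radius, so there are only countably many.

For (2), suppose first that $\varphi_\circ(\bar x)>p$. By (12), every $u$ satisfying (11) is a feasible direction, so $\langle\nabla f(\bar x),u\rangle\ge0$. Positive multiples of these directions are dense in the dual cone of $S(\bar x)$. Hence $\nabla f(\bar x)\in S(\bar x)$.

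Now let $\varphi_\circ(\bar x)=p$. If $0\in\partial(-\varphi_\circ)(\bar x)$, take $\alpha=0$. Otherwise, [20, Proposition 10.3] shows that the normal vector $-\nabla f(\bar x)$ is either a non-negative multiple of a subgradient of $-\varphi_\circ$ or a singular subgradient. In each case, Theorem 4.3 gives the claim. ■

## 5. Generic index sets

In this section, $h$ is of class $C^\infty$. Fix $\ell\ge2$. Let $\Omega$ be an open ball around zero in the space of $q$-tuples of polynomials in $y$ of degree at most $\ell$, so small that $h+w$ satisfies (A1) for all $w\in\Omega$. In statements about almost every $w$, all objects refer to $h+w$, and we drop the superscript.

### 5.1. Preparatory results

**Definition 5.1:** A point $(x,y)\in\operatorname{gph}T$ is a *birth* if $\nabla_yh_I(x,y)$ has rank $|I|-1$ and some $\lambda\in\Lambda_0(x,y)$ satisfies

$$\lambda_j>0\ \ (j\in I),\qquad Q_\lambda\succ0\text{ on }N,\qquad\nabla_xh(x,y)^T\lambda\ne0.$$

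Its *normal* $\nu$ is the unit vector in the direction of $\nabla_xh(x,y)^T\lambda$. Let $\mathcal B$ be the set of all $x\in U$ at which a birth occurs, and let $\operatorname{cl}\mathcal B$ be its closure in $U$.

At a birth, $y$ is a strict local minimizer of $H(x,\cdot)$. It is thus an isolated point of $T(x)$ outside $\operatorname{cl}T_\circ(x)$. We write $\mathcal H^{n-1}$ for Hausdorff measure and $\mathcal L^n$ for Lebesgue measure.

**Lemma 5.2:** *For almost every $w\in\Omega$, the following hold.*

(1) *The system is pointed at every $x\in U$.*

(2) *For every $J\neq\emptyset$, zero is a regular value of $h_J$ and of $G_J(x,y,\lambda):=(h_J,\nabla_yh_J^T\lambda)$, where $\lambda\in\mathbb R^J$ and $\sum_j\lambda_j=1$.*

(3) *The index condition fails at $x\in U$ exactly when $x\in\operatorname{cl}\mathcal B$, and $\mathcal H^{n-1}(\operatorname{cl}\mathcal B\setminus\mathcal B)=0$. Up to an $\mathcal H^{n-1}$-null set, $\mathcal B$ is a countable union of smooth hypersurfaces with normal $\nu$.*

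**Proof:** (1) Suppose that $h-t\mathbf 1$ is not pointed at $x$. By Carathéodory's theorem, there are points $y_0,\dots,y_n$ and vectors $\lambda^i\ge0$ of total mass one such that

$$\nabla_yh(x,y_i)^T\lambda^i=0,\qquad\sum_i\nabla_xh(x,y_i)^T\lambda^i=0,\qquad h_j(x,y_i)=t\ \text{ if }\lambda^i_j>0.$$

Thus $t$ is a critical value of $\sum_i\langle\lambda^i,h(x,y_i)\rangle$ on the manifold where the $\lambda^i$ have these supports and total mass one. By Sard's theorem, such $t$ form a null set. The exceptional subset of $\Omega$ is $\sigma$-compact, so Fubini's theorem along lines parallel to $\mathbf 1$ proves (1).

(2) By varying $w$, one can vary the values, gradients and Hessians of the $h_j$ at a given $y$ independently. Both maps are therefore submersions when $w$ is included among the variables. The parametric transversality theorem gives (2).

(3) Fix $J$ with $1\le k:=|J|\le d+1$, and fix $j_0\in J$. After a permutation of coordinates, a subspace of dimension $d+1-k$ is the range of $E=\binom{\mathrm{Id}}{A}$ for some $A\in\mathbb R^{(k-1)\times(d+1-k)}$. There are finitely many choices of $J$ and of the permutation.

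Let $B$ be the matrix with rows $\nabla_y(h_j-h_{j_0})$, $j\in J\setminus\{j_0\}$, and let $B''$ consist of its last $k-1$ columns. For $\pi=(x,y,\lambda,A)$ with $x\in U$, $y\in\operatorname{int}Y$ and $\sum_{j\in J}\lambda_j=1$, put

$$G(\pi):=(h_J,\ \nabla_yh_J^T\lambda,\ BE),\qquad\Theta(\pi):=(\lambda,\ -h_{J^c},\ E^TQ_\lambda E).$$

Let $\mathcal C$ be the product of the unit simplex, the non-negative orthant and the positive semidefinite cone. It is convex and has interior points in the affine target space of $\Theta$. Fixing supports and ranks divides it into finitely many manifolds $\mathcal C_i$.

Obstructions correspond to points with $G=0$ and $\Theta\in\mathcal C$. If in addition $\Theta\in\operatorname{int}\mathcal C$ and $\det B''\ne0$, the point is a birth, since $\nabla_xh^T\lambda\ne0$ by (2).

As a function of $(\pi,w)$, the map $(G,\Theta,B'')$ is a submersion. Indeed, $\lambda$ is a free variable, the gradients of the $h_j$, $j\in J$, correspond bijectively to $(\nabla_yh_J^T\lambda,BE,B'')$, and the values and Hessians can be varied freely. For almost every $w$, transversality therefore gives the following:

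- $\mathcal M:=G^{-1}(0)$ is a manifold, of dimension $n-1$ by counting variables and equations;
- $\Theta|_{\mathcal M}$ is transverse to every $\mathcal C_i$;
- the points of $\mathcal M$ with $\det B''=0$ or $\Theta\in\operatorname{bd}\mathcal C$ lie in finitely many submanifolds of dimension at most $n-2$.

Let $\pi\in\mathcal M$ with $c:=\Theta(\pi)\in\mathcal C_i$, and fix $c^*\in\operatorname{int}\mathcal C$. By transversality, there are curves $\pi(t)\in\mathcal M$ and $c(t)\in\mathcal C_i$, starting at $\pi$ and $c$, such that

$$\Theta(\pi(t))=c(t)+t(c^*-c)+o(t)=(1-t)c(t)+t(c^*+o(1)).$$

This point lies in $\operatorname{int}\mathcal C$ for small $t>0$. A further small move within $\mathcal M$ makes $\det B''\ne0$. Hence every obstruction is a limit of births.

Conversely, births are obstructions, and obstructions pass to the limit. So the index condition fails exactly on $\operatorname{cl}\mathcal B$. The dimension bound gives $\mathcal H^{n-1}(\operatorname{cl}\mathcal B\setminus\mathcal B)=0$.

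Finally, differentiating $\lambda^Th_J=0$ along $\mathcal M$ gives $\langle\nabla_xh_J^T\lambda,dx\rangle=0$. Where the projection $\pi\mapsto x$ is an immersion, its image is locally a hypersurface with normal $\nu$. The image of the remaining points is $\mathcal H^{n-1}$-null by the area formula. ■

### 5.2. Main results

**Theorem 5.3:** *Let $h$ be of class $C^\infty$ and satisfy (A1). For almost every $w\in\Omega$, the following statements hold. The exceptional set does not depend on the admissible pair $(g,\xi)$.*

(1) *Theorem 4.3 applies at every point of $U$, and Corollary 4.4 holds.*

(2) *For each $\bar x\in U$, the following are equivalent:*

- (a) *the index condition holds at $\bar x$;*
- (b) *$\varphi$ is Lipschitzian near $\bar x$ for every admissible pair;*
- (c) *$\varphi_{\rm test}$ is continuous near $\bar x$;*
- (d) *$T$ is inner semicontinuous near $\bar x$;*
- (e) *$\bar x\notin\operatorname{cl}\mathcal B$.*

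(3) *At almost every $x\in U$, the function $\varphi$ is strictly differentiable and $D(x)=\{\nabla\varphi(x)\}$. For every compact $U'\subseteq U$, there is a constant $C$ with*

$$\mathcal L^n\{x\in U'\mid\|\nabla\varphi(x)\|>\tau\}\le C\tau^{-2}\qquad\forall\tau>0.\tag{15}$$

(4) *The function $\varphi$ has locally bounded variation, and its distributional gradient is the measure*

$$\nabla\varphi\,\mathcal L^n+(\varphi_\circ-\varphi)\,\nu\,\mathcal H^{n-1}|_{\mathcal B}.\tag{16}$$

**Proof:** Take $w$ as in Lemma 5.2. Statement (1) is then immediate.

(2) By Theorem 3.6, (a) implies (b) and (d). Clearly (b) implies (c). At $x\in\mathcal B$ we have $T(x)\ne\operatorname{cl}T_\circ(x)$. By (12), $T$ is not inner semicontinuous there. By (2), (10) and Lemma 4.2, $\varphi_{\rm test}$ is discontinuous there. Thus each of (c) and (d) implies (e). Lemma 5.2 shows that (e) implies (a).

(3) By Lemma 5.2(2) and parametric transversality in $x$, for almost every $x$ the active gradients $\nabla_yh_j$ are linearly independent at all $y\in T(x)$. These $x$ form an open set $U_0$. On $U_0$ the index condition holds trivially, so locally $V=V_K$ for some $K$. By the theorems of Rademacher and Fubini, for almost every $x\in U_0$ the gradient $\nabla_xV(x,v)$ exists for almost every $v$.

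Fix such $(x,v)$ and a KKT pair $(y,\lambda)$ with value $V(x,v)$. The implicit function theorem provides a $C^1$ selection $y(\cdot)$ of $T$ through $y$ that keeps the active constraints active. Then $V(x',v)\le e(x',y(x'),v)$, with equality at $x'=x$. Differentiating shows that the vector (4) equals $\nabla_xV(x,v)$. Hence $D(x)$ is a singleton, and (8) gives strict differentiability.

It suffices to prove (15) for large $\tau$. If $\|\nabla\varphi(x)\|>\tau$ at a point as above, then some KKT pair has $|\lambda|\ge c\tau$, because $\nabla e$ is bounded. Normalize $\lambda$, and let $J$ be its support. Then

$$h_J(x,y)=0,\qquad\|G_J(x,y,\lambda)\|\le\eta:=C/\tau.$$

Since zero is a regular value, $(x,y,\lambda)$ lies within $O(\eta)$ of a fixed compact part of the $(n-1)$-dimensional manifold $G_J^{-1}(0)$. That part has an $\eta$-net with $O(\eta^{1-n})$ points. If $(x_0,y_0,\lambda_0)$ is the nearest net point, Taylor's formula gives

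$$0=\lambda_0^Th_J(x,y)=\langle\nabla_xh_J(x_0,y_0)^T\lambda_0,\,x-x_0\rangle+O(\eta^2).$$

The vectors $\nabla_xh_J^T\lambda_0$ are bounded away from zero, by Lemma 5.2(2) and compactness. Each net point thus accounts for a set of decisions of volume $O(\eta^{n+1})$. The total volume is $O(\eta^2)$, which proves (15).

(4) By (12), locally the functions $t\mapsto\varphi(x+tu')+Ct$ are non-decreasing for $n$ linearly independent directions $u'$. The corresponding distributional derivatives are therefore measures, and $\varphi$ has locally bounded variation.

By (2), the singular part of the gradient is concentrated on $\operatorname{cl}\mathcal B$, which is $\sigma$-finite for $\mathcal H^{n-1}$. The Cantor part vanishes on such sets [21, Proposition 3.92]. Only the jump part remains.

By Lemma 4.2, $\varphi$ tends to $\varphi_\circ(x)$ and to $\varphi(x)$ along two opposite open cones at $x$. Hence the approximate discontinuity set is $\{\varphi<\varphi_\circ\}$. By the Federer–Vol'pert theorem [21, Theorem 3.78], $\mathcal H^{n-1}$-almost every point of this set is a jump point, and the jump direction is normal to the set.

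At a jump point, (13) identifies the two traces as $\varphi_\circ(x)$ and $\varphi(x)$. It also shows that the normal pointing towards the larger trace has positive inner product with $u$. The same is true of $\nu$, by (11). In view of Lemma 5.2(3), the two normals agree almost everywhere. This proves (16). ■

For polynomial data, the equivalence between continuity and Lipschitz continuity holds for each individual probability function.

**Theorem 5.4:** *In addition to (A1)–(A4), let $g$ and $h$ be polynomials, with $g$ of degree at most $\ell$ in $y$. Let $U$ and $Y$ be semialgebraic, and let $\xi$ have a positive density. Then, for almost every $w\in\Omega$, the function $\varphi^w$ is locally Lipschitzian and satisfies (8) on every open subset of $U$ on which it is continuous.*

**Proof:** The set

$$\mathcal E:=\{(x,w)\in U\times\Omega\mid Z^w(x)\ne Z^w_\circ(x)\}$$

is semialgebraic. By Hardt's theorem [22, Theorem 9.3.2], the pair $(U\times\Omega,\mathcal E)$ is topologically a product over each of finitely many open sets that cover $\Omega$ up to a null set. Over these sets, taking closures commutes with taking fibres. Fix $w$ in one of them such that Lemma 5.2(1) holds.

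By (2) and Lemma 4.2, the fibre $\mathcal E_w$ is the discontinuity set of $\varphi^w$. If $\varphi^w$ is continuous near $\bar x$, then $\bar x\notin\operatorname{cl}\mathcal E_w$. Hence a whole neighbourhood of $(\bar x,w)$ misses $\mathcal E$.

The perturbations (7) are polynomials of degree at most $\ell$ and of norm at most $2\varepsilon$. For small $\varepsilon$, Proposition 3.2 therefore applies to $h+w$ at all $x$ near $\bar x$. Lemma 2.2 completes the proof. ■

### 5.3. Discussion of hypotheses

In the following examples, $\xi$ is a standard Gaussian vector.

- **The index condition does not imply the Aubin property.** Let $h=(y_1^2-1)^2+y_2^2-x$. Two ovals merge at $x=1$. The only singular point is the origin, where the Hessian is $\operatorname{diag}(-4,2)$, so Theorem 3.6 applies. Yet $\operatorname{dist}(0,T(x))=(1-\sqrt x)^{1/2}$ for $x<1$ close to one.

- **Second derivatives of $g$ are needed.** With the same $T$, the $C^1$ function $g=z_1-1-\|y\|^{3/2}$ gives $\varphi(x)=\Phi\big(1+(1-\sqrt x)_+^{3/4}\big)$, which is not Lipschitzian. The caution expressed in [1] is thus justified for the $C^1$ data considered there.

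- **Stability or genericity cannot be omitted.** For $T(x)=\{y\ge-1\mid y^3\le x\}$ and $g=z_1+y-2$, one has $\varphi(x)=\Phi(2-x^{1/3})$ near zero. This function is continuous but not Lipschitzian.

- **The additional terms and the exponent are needed.** Let $h=(y^2-x)(y+2)(y+3)$ and $g=z_1+y-1$, with $|x|<1/4$. Then $\varphi(x)=\Phi(3)$ for $x<0$, and $\varphi(x)=\Phi(1-\sqrt x)$ for $x\ge0$. The birth and its square-root behaviour persist under small perturbations. So the surface term in (16) occurs, and the exponent in (15) is sharp. For $p=0.9$, the largest point of $\{\varphi_\circ\ge p\}$ is $0$, although $\varphi_\circ(0)>p$. This is the first alternative in Corollary 4.4.

- **Limits of the results.** We do not treat equality constraints in $T$, and we do not exclude $\alpha=0$ in Corollary 4.4. Whether Theorem 5.4 extends to general $C^\infty$ data remains open here.
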